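# Limits of variable selection in additive regression with unknown covariate dependence, with application to fractional response

Claude

*Autonomous unpublished manuscript*

**Abstract** Selection consistency in nonparametric additive regression is often stated for a fixed number $q$ of relevant components, each of norm at least a fixed $c_f$. We study how large $q$ and how small $c_f$ can be. The components have Sobolev smoothness $d>1/2$. The covariate distribution is unknown and need not be smooth, but its additive covariance operator has bounded condition number. The response may be Gaussian, or beta with logit link and known precision. For $q=n^a$ with $a<2d/(2d+1)$, and $p$ covariates with $\log p=n^{o(1)}$, the smallest signal that permits exact selection is $\max\{n^{-2d/(4d+1)},\sqrt q\,(q/n)^d\}$, up to a factor $n^{o(1)}$. The second term is unavoidable even without noise. For a fixed small $c_f$, polynomially many covariates and a fourth-moment condition on the design, the largest admissible $q$ is $n^{2d/(2d+1)}\exp(\varkappa\sqrt{\log n})$, up to logarithmic factors. The constant $\varkappa$ is an explicit function of $d$ and the condition number. Selection therefore needs $q^{1+1/(2d)+o(1)}$ observations, whereas order $q\log(np)$ suffice when the covariate distribution is known. A polynomial-time procedure that uses the parameters of the model class attains both boundaries.

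**Keywords** Additive model · Beta regression · Variable selection · Minimax lower bound · Information percolation

## 1 Introduction

Percentages, shares and other fractional responses are commonly analyzed by the beta regression of Ferrari and Cribari-Neto (2004). Given covariates $X$, the response has density

$$\frac{\Gamma(\phi)}{\Gamma(\mu\phi)\Gamma((1-\mu)\phi)}\,y^{\mu\phi-1}(1-y)^{(1-\mu)\phi-1},\qquad 0<y<1, \tag{1.1}$$

with mean $\mu$ and precision $\phi$. Fang et al. (2018) let $\log\{\mu/(1-\mu)\}$ equal the additive predictor

$$\eta(X)=\beta_0+\sum_{j=1}^p f_j(X_j), \tag{1.2}$$

and selected the nonzero components by B-splines and group SCAD. Like Huang et al. (2010), they assumed a fixed number $q$ of nonzero components, with norms above a fixed $c_f$, and left the covariate distribution unspecified. Such a theory does not say how many relevant covariates a sample can identify, or how weak their effects may be.

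Two benchmarks suggest an answer. In linear models with well-conditioned Gaussian covariates, order $q\log p$ observations recover $q$ coefficients of fixed size (Wainwright 2009). In the additive white noise model, which corresponds to independent covariates, selection is possible at the univariate testing rate $n^{-2d/(4d+1)}$, up to logarithms (Butucea and Stepanova 2017). One might expect well-conditioned dependence to change only the constants.

For dependent covariates, Ravikumar et al. (2009) proved selection consistency under an incoherence condition. Wahl (2014), the closest work to ours, gave sufficient conditions for a subset search under geometric assumptions on the design. Raskutti et al. (2012) studied estimation, Gregory et al. (2021) studied inference for one component, and Ferrere et al. (2026) studied estimation under unknown dependent designs. To our knowledge, the selection boundary for growing $q$ and unknown dependence has not been determined, even with Gaussian errors.

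In this paper we show that dependence changes the exponent. A sieve with at most $n$ parameters can give each relevant component about $n/q$ basis functions. Together, the unresolved parts may have norm

$$\tau=\sqrt q\,(q/n)^d. \tag{1.3}$$

We prove that they can imitate an effect of size $\tau n^{-o(1)}$ in an irrelevant covariate, and that no procedure can detect the imitation. This holds without noise, and for eigenvalue bounds arbitrarily close to one. Under a fourth-moment condition, however, the sieve limit $\tau$ can be beaten by more than any power of $\log n$. For fixed $c_f$, our upper and lower bounds agree up to logarithmic factors.

The procedure runs the momentum iteration of Polyak (1964) on growing sieves, as in cascadic multigrid (Bornemann and Deuflhard 1996), and continues after their dimension exceeds $n$. Unbiased estimation of polynomials in a covariance operator is an idea from Robins et al. (2008) and Kong and Valiant (2018). The latter paper and Verzelen and Gassiat (2018) showed that an unknown covariance obstructs the estimation of explained variance in linear models. A factor $e^{-C\sqrt{\log n}}$ appears in a lower bound for variance estimation by Aronow and Lopatto (2026). Our lower bound applies information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020) to a chain of covariate blocks with geometrically varying resolutions.

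Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Models and methodology

We observe $n$ independent copies of $(X,Y)$ with $X\in[0,1]^p$. The components in (1.2) satisfy $\int_0^1f_j=0$, and the target is $S=\{j:f_j\ne0\}$. The procedure needs only a known transformation $T=T(Y)$ such that

$$E(T\mid X)=\eta(X),\qquad \operatorname{var}(T\mid X)\le\sigma^2. \tag{2.1}$$

In the Gaussian model $Y\mid X\sim N(\eta(X),1)$ we take $T=Y$. For beta regression we use the classical Laplace transform method of unbiased estimation (Washio et al. 1956).

**Lemma 1** *Let $I(y)=\int_0^\infty\{(1-y+ye^t)^{-\phi}-e^{-\phi t}\}\,dt/t$. In model (1.1) with logit link, $T=I(1-Y)-I(Y)$ satisfies (2.1), with $\sigma$ depending only on $\phi$.*

Let $\mathcal H$ be the space of $g=(g_1,\dots,g_p)$ with $g_j\in L_2[0,1]$ and $\int g_j=0$, normed by $\|g\|^2=\sum_j\|g_j\|_2^2$. We write $g(x)=\sum_jg_j(x_j)$, and $g_A$ for the restriction of $g$ to an index set $A$. Define the operator $\Sigma$ by

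$$\langle g,\Sigma h\rangle=\operatorname{cov}\{g(X),h(X)\}.$$

Its spectrum will lie in $[\kappa_1,\kappa_2]$. Put

$$\gamma=\log\frac{\sqrt{\kappa_2}+\sqrt{\kappa_1}}{\sqrt{\kappa_2}-\sqrt{\kappa_1}},\qquad \rho=e^{-\gamma},\qquad L=\log(np).$$

Let $V(A,m)$ consist of those $g\in\mathcal H$ whose components vanish outside $A$ and are piecewise polynomials of degree at most $\lceil d\rceil$ on $m$ equal intervals.

We divide the data into batches, each containing $n_0=\lfloor n/L^4\rfloor$ pairs of observations. For a pair $(X,T),(X',T')$, write $\tilde T=T-T'$ and $\tilde g=g(X)-g(X')$. Differencing removes the intercept. Given a subspace $V$ and a fit $g$, a batch defines a gradient $\hat G_V(g)\in V$ by

$$\langle u,\hat G_V(g)\rangle=\frac1{2n_0}\sum_{\text{pairs}}\tilde u\,(\tilde T-\tilde g),\qquad u\in V. \tag{2.2}$$

Fix a working set $A$ and an integer depth $D\ge0$. Let $m_0$ be the largest power of two not exceeding $n_0/(qL^7)$. For each integer $l$, let $m_l$ be the largest power of two not exceeding $m_0\rho^{-\min(l_+,D)/d}$, and put $V_l=V(A,m_l)$. Set

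$$b=\lceil 2dL/\gamma\rceil,\quad F=D+\lceil4\gamma^{-1}\log L\rceil,\quad r=\rho e^{1/L},\quad \alpha=\frac{2(1+r^2)}{\kappa_1+\kappa_2}.$$

Starting from $g^{-b-1}=g^{-b}=0$, and using a fresh batch at each step, compute

$$g^{l}=g^{l-1}+r^2(g^{l-1}-g^{l-2})+\alpha\hat G_{V_l}(g^{l-1}),\qquad -b<l\le F. \tag{2.3}$$

Let $m'$ be the smallest power of two that is at least $(L/c_f)^{1/d}$. One more batch gives

$$\hat\nu_j=\hat G_{V(\{j\},\,m'\wedge m_F)}(g^F),\qquad j\notin A.$$

For large $D$, the fit $g^F$ has small bias but very large total variance. Its variance in each fixed direction remains small, and this is what $\hat\nu_j$ requires.

Let $C_1$ be a sufficiently large constant. The score $Z_j(A,D)$ is the median of $\lceil C_1L\rceil$ independent copies of $\langle\hat\nu_j,\hat\nu_j'\rangle$, where the two factors come from independent runs.

**Algorithm 1** (with depth $D_n$):

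1. Set $A=\emptyset$.
2. Repeat $\lceil C_1L\rceil$ times, with fresh batches:
   (a) compute $Z_j(A,0)$ and $Z_j(A,D_n)$ for all $j\notin A$;
   (b) for each of the two scores, add to $A$ the $\lceil C_1q\rceil$ indices with the largest values, or all indices if fewer remain.
3. With fresh batches, return $\hat S=\{j\in A:Z_j(A\setminus\{j\},D_n)>\kappa_1^2c_f^2/10\}$.

Batches are shared across $j$, so $O(L^3)$ batches suffice. Also $|A|\le qL^2$ for large $n$. For the depths used below, the number of arithmetic operations is polynomial in $n$ and $p$.

## 3 Asymptotic properties

Fix $d>1/2$, $0<\kappa_1<1<\kappa_2$ and $B\ge1$. The quantities $p\ge q\ge1$ and $c_f\in(0,1]$ may depend on $n$. Let $H^d$ be the Sobolev space on $[0,1]$, and write $g^\circ=g(X)-Eg(X)$. We use the following conditions.

(C1) $|S|\le q$, and every $j\in S$ satisfies $\|f_j\|_2\ge c_f$ and $\|f_j\|_{H^d}\le B$.

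(C2) Each $X_j$ has a density $p_j$ with values in $[\kappa_1,\kappa_2]$. Moreover, $\kappa_1\|g\|^2\le\operatorname{var}g(X)\le\kappa_2\|g\|^2$ for all $g\in\mathcal H$.

(C3) For all $g,h\in\mathcal H$, $\;E(g^\circ h^\circ)^2\le B\{\|g\|^2\|h\|^2+\sum_j\int g_j^2h_j^2\}$.

Conditions (C1) and (C2) are counterparts of the signal, smoothness, density and eigenvalue conditions of Fang et al. (2018). Expanding the product shows that (C3) holds, for a suitable $B$, when the covariates are independent. It therefore also holds when their joint density is bounded.

Recall $\tau$ from (1.3), and put $K=nc_f^{2+1/(2d)}$. Thus $K=1$ at the testing rate. Constants may depend on $d,B,\kappa_1,\kappa_2$ and $\sigma$.

**Theorem 1** (Selection consistency) *There are constants $C_0,C_2$ with the following property. Assume (2.1), (C1), (C2), $K\ge L^{C_0}$ and $q\le n/L^{C_0}$. For large $n$, Algorithm 1 satisfies $P(\hat S=S)\ge1-1/n$ in each of these cases:*

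(i) *$D_n=0$ and $c_f\ge L^{C_0}\tau$.*

(ii) *(C3) holds, $D_n=\lfloor\sqrt{2d\gamma^{-1}\log K}-C_2\log L\rfloor_+$, and*
$$c_f\ge L^{C_0}\,\tau\exp\{-\sqrt{2d\gamma\log K}\}.$$

The proof is in Appendix A. For the converse, we call selection *impossible* if

$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup P(\hat S\ne S)\ge1/2.$$

The infimum is over all procedures. The supremum is over all predictors and covariate distributions satisfying (C1)–(C3).

**Theorem 2** (Impossibility of selection) *Let $B$ be sufficiently large in terms of $\kappa_1,\kappa_2$, and fix $\delta>0$. There are constants $c_0,C_0>0$ such that selection is impossible in each of these cases:*

(i) *$K\to0$, and the response is Gaussian or beta with fixed known precision.*

(ii) *$n^\delta\le q\le n$, $c_f\le c_0$, and*
$$c_f\le(\log n)^{-C_0}\,\tau\exp\{-\sqrt{2d\gamma\log n}\}.$$
*Here the law of $Y$ given $X$ may be any known function of $\eta(X)$. In particular, one may observe $Y=\eta(X)$ without noise.*

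The proof is in Appendix B. Part (i) is the classical testing bound. The main results are the two parts (ii). Substitution into the theorems gives the following boundaries.

**Corollary 1** *Let the response be Gaussian, or beta with logit link and known precision, and let $B$ be as in Theorem 2.*

(i) *Let $q=\lfloor n^a\rfloor$ with $0\le a<2d/(2d+1)$, let $\log p=n^{o(1)}$, and let $c_f=n^{-e}$. Put*
$$e(a)=\min\Big\{\frac{2d}{4d+1},\ d-a\Big(d+\frac12\Big)\Big\}.$$
*If $e<e(a)$, Algorithm 1 is uniformly consistent under (C1) and (C2). If $e>e(a)$, selection is impossible.*

(ii) *Let $c_f\le c_0$ be fixed and $p\le n^B$. Put*
$$q^*=n^{2d/(2d+1)}\exp\Big\{\frac{2}{2d+1}\sqrt{2d\gamma\log n}\Big\}.$$
*There is a constant $C$ such that Algorithm 1 is uniformly consistent under (C1)–(C3) if $q\le q^*(\log n)^{-C}$, and selection is impossible if $q\ge q^*(\log n)^C$.*

The testing rate thus fails once

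$$a>\frac{2d(4d-1)}{(2d+1)(4d+1)}.$$

This threshold is $2/5$ for $d=1$ and $28/45$ for $d=2$. Part (ii) also shows that exact selection remains possible somewhat beyond $q=n^{2d/(2d+1)}$, where consistent estimation of $\eta$ ends in the Gaussian model (Raskutti et al. 2012).

The restriction $q\lesssim q^*$ comes from not knowing the covariate distribution, as the next result shows.

**Proposition 1** *Assume (2.1) and (C1)–(C3), with $c_f$ fixed. If $\Sigma$ is known, then $S$ can be recovered with probability at least $1-1/n$ whenever $n\ge CqL$, where $C$ may also depend on $c_f$.*

## 4 Discussion

When few components are relevant, unknown well-conditioned dependence costs at most logarithmic factors. When many are relevant, their unresolved parts set the boundary. For fixed signals, $q^{1+1/(2d)+o(1)}$ observations are then needed. This limit applies to group SCAD, to boosting and to every other selector.

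The lower bound uses dependence at fine scales, so a smoothness assumption on the covariate density could change the answer. For polynomially small $c_f$, the factors in Theorems 1(ii) and 2(ii) involve $\log K$ and $\log n$ respectively. In that range we have identified the exponent, but not the constant in the second-order factor.

For beta regression, the lower bounds also apply when $\phi$ is unknown, but the upper bounds are proved only for known $\phi$. Algorithm 1 uses $q$, $c_f$, $d$ and the constants in the conditions. Its logarithmic factors are not optimized, and we have not studied it numerically.

## Appendix

### Appendix A: The proof of Theorem 1

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $C_0,C_1,C_2$. Put $\tau_D=\sqrt q\,m_0^{-d}\rho^D$. Choose $C_2$ large and then $C_0$ large. In both cases of the theorem, the hypotheses give $m_0\ge1$ and, for any prescribed $C$,

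$$\tau_{D_n}\le c_f/L,\qquad L^C\exp\{\gamma D_n^2/(2d)+CD_n\log L\}\le K. \tag{A.1}$$

We use three standard facts. First, $\|f_j\|_\infty\le C$. Second, piecewise polynomials on $m$ intervals approximate $f_j$ in $L_2$ within $Cm^{-d}$. Third,

$$\sup_xg(x)^2\le C|A|m\|g\|^2,\qquad g\in V(A,m). \tag{A.2}$$

Let $\Pi_V$ denote orthogonal projection in $\mathcal H$, and write $\Pi_l=\Pi_{V_l}$. For fixed $g$ and $\Delta=f-g$, (2.1) and (2.2) give

$$E\hat G_V(g)=\Pi_V\Sigma\Delta,\qquad \operatorname{var}\langle u,\hat G_V(g)\rangle\le\frac C{n_0}\{\|u\|^2+E\tilde u^2\tilde\Delta^2\}. \tag{A.3}$$

Since $\cosh\gamma=(\kappa_2+\kappa_1)/(\kappa_2-\kappa_1)$, the operator $M=(1+r^2-\alpha\Sigma)/(2r)$ satisfies

$$\|M\|\le\cosh(\gamma-1/L)/\cosh\gamma\le1-1/(CL).$$

The first lemma shows that enlarging the sieve does not spoil the contraction rate $\rho$. It rests on the usual energy identity for two-step recurrences.

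**Lemma 2** *Let $V_l$ be increasing closed subspaces of a Hilbert space, and let $M$ be self-adjoint with $\|M\|\le1-1/(CL)$. Suppose that*
$$e_l=2r\Pi_lMe_{l-1}-r^2e_{l-2}+y_l,\qquad y_l\in V_l,$$
*is run for $O(L)$ steps from zero. Then $e_l=\sum_{i\le l}U_{li}y_i$ for linear maps with $\|U_{li}\|\le C\sqrt L\rho^{l-i}$.*

*Proof* By linearity, suppose that only $y_i$ is nonzero, and put $x_l=r^{i-l}e_l$. For $l>i$ we have $x_l+x_{l-2}=2\Pi_lMx_{l-1}$. Take the inner product with $x_l-x_{l-2}\in V_l$. This shows that

$$\|x_l\|^2+\|x_{l-1}\|^2-2\langle x_l,Mx_{l-1}\rangle$$

is constant for $l\ge i$. It equals $\|y_i\|^2$ and is at least $(1-\|M\|)\|x_l\|^2$. Finally, $r^{l-i}\le C\rho^{l-i}$. ∎

Nonzero starting values can be treated as two forcing terms of comparable norm.

Now fix $A$ with $|A|\le qL^2$, so that $|A|m_0/n_0\le L^{-5}$, and fix $D\in\{0,D_n\}$. Put

$$O=S\setminus A,\qquad s=\|f_O\|,\qquad \bar g^l=Eg^l,\qquad \Delta^l=f-\bar g^l,\qquad \nu_j=E\hat\nu_j.$$

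By (C1), $|O|c_f^2\le s^2$.

**Lemma 3** *We have $\sum_{j\notin A}\|\nu_j\|^2\le C(s+\tau_D)^2$. If $\tau_D\le s/L$, then also $\sum_{j\in O}\langle f_j,\nu_j\rangle\ge\kappa_1s^2/2$.*

*Proof* By (A.3), $\bar g^l$ follows the recursion of Lemma 2 with $y_l=\alpha\Pi_l\Sigma f$. It is linear in $f$, and the part generated by $f_O$ has norm at most $C\sqrt L\,s$.

Subtract the part generated by $f_A$ from $\Pi_lf_A$. With $t_l=f_A-\Pi_lf_A$, the difference follows the same recursion with

$$y_l=-t_l+(1+r^2)t_{l-1}-r^2t_{l-2}-\alpha\Pi_l\Sigma t_{l-1}.$$

Its starting values have norm at most $C\sqrt q$, and $\|t_l\|\le C\tau_0\rho^{\min(l_+,D)}$. Lemma 2 gives

$$\|\Delta^l\|\le CL^{3/2}\{s+\tau_0\rho^{\min(l_+,D)}+\sqrt q\rho^{l+b}\}. \tag{A.4}$$

Note that $q\rho^b\le qn^{-2d}\le\min(1,\tau_0^2)$.

Let $g^*\in V_D$ solve $\Pi_D\Sigma(f-g^*)=0$. It minimizes $\operatorname{var}(f-g)(X)$ over $V_D$, so $\|f-g^*\|\le C(s+\tau_D)$. For $l>D$, the difference $\bar g^l-g^*$ follows the recursion without forcing. Hence

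$$\|\bar g^F-g^*\|\le CL^2\rho^{F-D}(s+\tau_D)\le(s+\tau_D)/L.$$

It follows that

$$\|\Delta^F\|\le C(s+\tau_D),\qquad \|\Pi_D\Sigma\Delta^F\|\le C(s+\tau_D)/L. \tag{A.5}$$

The $\nu_j$ are projections of $\Sigma\Delta^F$ onto orthogonal subspaces. This proves the first claim.

Now let $\tau_D\le s/L$, and let $\Pi'$ project onto $V(O,m'\wedge m_F)$. Write

$$\Delta^F=\Pi'f_O+(f_O-\Pi'f_O+t_D)+(\Pi_Df_A-\bar g^F).$$

The second term has norm at most $C(\sqrt{|O|}\,c_f/L+\tau_D)\le Cs/L$. The third lies in $V_D$ and has norm at most $Cs$. By (A.5),

$$\kappa_1s^2\le\langle\Delta^F,\Sigma\Delta^F\rangle\le\sum_{j\in O}\langle f_j,\nu_j\rangle+Cs^2/L.\qquad∎$$

**Lemma 4** *If $D>0$, assume (C3) and $s\le B+L\tau_0$. There are numbers $a_j\ge0$ with $\sum_{j\in J}a_j\le C(s^2+\tau_D^2)/L$ whenever $|J|\le qL^2$, such that for each $j\notin A$,*
$$P\Big\{\big|Z_j(A,D)-\|\nu_j\|^2\big|>\tfrac12\|\nu_j\|^2+c_f^2/L+a_j\Big\}\le(np)^{-3}.$$

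*Proof* The errors $\xi_i=\hat G_{V_i}(g^{i-1})-\Pi_i\Sigma(f-g^{i-1})$ are martingale differences. By Lemma 2,

$$\operatorname{cov}(g^l)=\alpha^2\sum_{i\le l}U_{li}\operatorname{cov}(\xi_i)U_{li}^*. \tag{A.6}$$

*The case $D=0$.* We show that $\operatorname{cov}(g^l)\preceq v_lI+\Gamma_l$, where $\Gamma_l\succeq0$ has small trace. Suppose this holds at step $i-1$, and average (A.3) over $g^{i-1}$. By (A.2), the part $v_{i-1}I$ contributes at most $CL^{-5}v_{i-1}I$ to $\operatorname{cov}(\xi_i)$.

For any function $w\ge0$, the form $u\mapsto E\tilde u^2w$ on $V(A,m_0)$ has trace at most $C|A|m_0Ew$, again by (A.2). So $\Delta^{i-1}$ and $\Gamma_{i-1}$ contribute a form of trace at most $CL^{-5}(\|\Delta^{i-1}\|^2+\operatorname{tr}\Gamma_{i-1})$. We may therefore take

$$v_l\le CL\sum_{i\le l}\rho^{2(l-i)}(n_0^{-1}+L^{-5}v_{i-1}),$$
$$\operatorname{tr}\Gamma_l\le CL^{-4}\sum_{i\le l}\rho^{2(l-i)}(\|\Delta^{i-1}\|^2+\operatorname{tr}\Gamma_{i-1}).$$

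Induction and (A.4) give $v_l\le CL/n_0$ and $\operatorname{tr}\Gamma_l\le C(s^2+\tau_0^2+q\rho^{l+b})/L$.

Apply the same calculation to the last batch. It gives $\operatorname{cov}(\hat\nu_j)\preceq vI+\Gamma_j'$ with $v\le L^C/n$. Here $\Gamma'_j$ is the sum of the $j$th diagonal block of $\Sigma\Gamma_F\Sigma$ and a form of trace at most $C(m_0/n_0)(s^2+\tau_0^2)$. Hence the traces of the $\Gamma_j'$ obey the bound stated for the $a_j$.

*The case $D>0$.* We first bound the components of $\Delta^l$ uniformly. Apply (C3) with $g$ depending only on $X_j$ and with $h_j=0$. Together with (C2), it gives $E\{u(X_j)^2(h^\circ)^2\}\le C\|u\|_2^2\|h\|^2$ for every $u\in L_2$. Hence $E\{(h^\circ)^2\mid X_j\}\le C\|h\|^2$. For general $h$, it follows that

$$(\Sigma h)_j=p_j\,E(h^\circ\mid X_j=\cdot)=p_jh_j+R_jh,\qquad \|R_jh\|_\infty\le C\|h\|.$$

Fix $j\in A$ and one of the $m_0$ coarse intervals. On this interval, $\bar g^l_j$ follows the recursion of Lemma 2, with local piecewise polynomial spaces and with $M$ equal to multiplication by $(1+r^2-\alpha p_j)/(2r)$. The forcing is the projection of $\alpha(p_jf_j+R_j\Delta^{l-1})$. Its local $L_2$ norm is at most $Cm_0^{-1/2}(1+\|\Delta^{l-1}\|)$.

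The supremum of $|\bar g_j^l|$ on the interval is at most $C\sqrt{m_l}$ times its local $L_2$ norm. Using (A.4) and $\tau_0\le e^{\gamma D}$, we obtain

$$N_l:=1+\|\Delta^l\|^2+\max_j\|\Delta_j^l\|_\infty^2\le L^C\frac{m_l}{m_0}(e^{2\gamma D}+q\rho^{l+b}).$$

Let $v_l$ now be the operator norm of $\operatorname{cov}(g^l)$. In (A.3), use (C3) for the mean of $f-g^{i-1}$ and (A.2) for its fluctuation. Then (A.6) gives

$$v_l\le CL\sum_{i\le l}\rho^{2(l-i)}\Big\{\frac{N_{i-1}}{n_0}+L^{-5}\frac{m_{i-1}}{m_0}v_{i-1}\Big\}.$$

By induction,

$$v_l\le\frac{L^C}n(e^{2\gamma D}+q\rho^{l+b})\prod_{0<i<l}\frac{m_i}{m_0}.$$

Including the last batch, we get $\operatorname{cov}(\hat\nu_j)\preceq vI$ with

$$v\le n^{-1}L^C\exp\{\gamma D^2/(2d)+CD\log L\}.$$

In this case set $\Gamma_j'=0$.

*Conclusion.* Write $Q=\operatorname{cov}(\hat\nu_j)$. The product $\langle\hat\nu_j,\hat\nu_j'\rangle$ has mean $\|\nu_j\|^2$ and variance $2\langle\nu_j,Q\nu_j\rangle+\operatorname{tr}Q^2$. Twice its standard deviation is at most

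$$\tfrac12\|\nu_j\|^2+C\sqrt{m'}\,v+C\operatorname{tr}\Gamma_j'.$$

By (A.1) and $K\ge L^{C_0}$, the middle term is at most $c_f^2/L$. Chebyshev's inequality shows that each copy lies within this distance of its mean with probability at least $3/4$. Hoeffding's inequality gives the bound for the median. ∎

We now prove the theorem. Each round uses fresh data, so the lemmas apply conditionally on the earlier rounds. With probability at least $1-1/n$, all the bounds from Lemma 4 used below hold together.

Consider a round of step 2 with $O\ne\emptyset$, so that $s\ge c_f$. If $s\ge L\tau_0$, consider the score of depth $D=0$. Otherwise consider $D=D_n$, which is then positive by (A.1). In both cases $\tau_D\le s/L$ and Lemma 4 applies.

We argue as in greedy sparse recovery (Needell and Tropp 2009). Let $J$ be the set added for this score. A score outside $J$ is at most the average score in $J$, and so is at most $Cs^2/(C_1q)+c_f^2/L$. Therefore

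$$\sum_{j\in O\setminus J}\|\nu_j\|^2\le C(C_1^{-1}+L^{-1})s^2.$$

For large $C_1$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\kappa_1s^2/4\le\sum_{j\in O\cap J}\langle f_j,\nu_j\rangle\le Cs\|f_{O\cap J}\|.$$

Each round thus removes a fixed fraction of $s^2$. Initially $s^2\le Cq$, and $s^2\ge c_f^2\ge1/n$ as long as $O\neq\emptyset$. Hence $S\subseteq A$ after step 2.

In step 3, the omitted set for $A\setminus\{j\}$ is $S\cap\{j\}$, and $s=\|f_j\|_2\le B$. If $f_j=0$, the two lemmas bound the score by $Cc_f^2/L$. If $f_j\ne0$, they give $\|\nu_j\|\ge\kappa_1s/2$, so the score is at least $(\kappa_1^2/8-C/L)s^2$. Thus $\hat S=S$. ∎

### Appendix B: The proof of Theorem 2

Let $\chi$ be a smooth function with compact support in $(0,1)$, odd about $1/2$, with $\int\chi^2=1$. By scaling and interpolation, a sum of $m$ disjoint copies of width of order $1/m$, with coefficients $\xi_l$, has $H^d$ norm at most $Cm^d\max_l|\xi_l|$.

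**Part (i).** We use the argument of Ingster and Suslina (2003). Take independent uniform covariates. Compare $f=0$ with

$$f_1(x)=c_f\sum_{l\le m}\sigma_l\chi(mx-l+1),$$

where the $\sigma_l$ are random signs and $m$ is a small multiple of $c_f^{-1/d}$.

Let $P_t$ be the response density at predictor $t$. The function $\Psi(t,t')=\int P_tP_{t'}/P_0-1$ is smooth near the origin and vanishes on both axes. Since $\chi$ is odd, its cubic terms integrate to zero. For two sign vectors, the integral of $\Psi$ over $x$ is therefore $C'c_f^2m^{-1}\sum_l\sigma_l\sigma_l'+O(c_f^4)$.

The chi-squared divergence of the mixture from the null is thus at most $\exp(CK^2+Cnc_f^4)-1$. This tends to zero.

**Part (ii).** The notation of this part is independent of Appendix A. Put $\ell=\log n$ and

$$D=\lceil\sqrt{2d\ell/\gamma}\rceil+1,\qquad N=\Big\lfloor\frac{q-1}{D+1}\Big\rfloor,\qquad m_k=\Big\lceil\ell^{13}e^{\gamma(D-k)/d}\frac nN\Big\rceil\quad(1\le k\le D).$$

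Set $m_0=m_D$. Choose disjoint sets $G_0,\dots,G_D\subset\{2,\dots,p\}$ of size $N$. A uniform random sign $\omega$ will determine whether $1\in S$. We show that the data carry vanishing information about $\omega$.

*Step 1: The design.* Put $\kappa_1'=\kappa_1(1+1/D)$ and $\kappa_2'=\kappa_2(1-1/D)$. Define $\lambda>0$ by $1+4\lambda^2=\kappa_2'/\kappa_1'$. Fix $x_0\in(0,1)$ with $1/(1-x_0)<\kappa_2$. Let $\pi$ be the density that equals $\kappa_1'$ on $[0,x_0]$ and is constant on $(x_0,1]$. Fix a smooth $\psi$ supported in $(x_0,1)$, with $\int\psi=0$ and $\int\psi^2=1$.

Divide $[0,x_0]$ into $m_k$ equal intervals. Let $\chi_{kl}$ be the copy of $(\kappa_1'x_0)^{-1/2}\chi$ on the $l$th of them. For $j\in G_k$ with $k\ge1$, put

$$\chi_j=\sum_l\sigma_{jl}\chi_{kl},$$

where the $\sigma_{jl}$ are independent uniform signs, shared by all observations. Then $\int\chi_j^2\pi=1$. The function $\Lambda(z)=\log\int e^{z\chi_j}\pi$ does not depend on $j$ or the signs. It is even and equals $z^2/2+O(z^4)$.

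Each observation has a latent vector $u\in[-\ell^2,\ell^2]^D$. Define

$$u_0=\omega\psi(X_1)/D^2,\qquad v_k=\lambda(u_{k-1}+u_k),\qquad R(v)=N\Lambda(v/\sqrt N)-v^2/2.$$

Let $W=(X_1,u)$ have density proportional to $\exp\{-|u|^2/2+\sum_kR(v_k)\}$. Given $W$, the remaining covariates are independent. For $j\in G_k$ with $k\ge1$, the density of $X_j$ is

$$\pi(x)\exp\{z_k\chi_j(x)-\Lambda(z_k)\},\qquad z_k=v_k/\sqrt N. \tag{B.1}$$

All other covariates have density $\pi$. Note that

$$|z_k|\le\bar z:=2\lambda\ell^2/\sqrt N,\qquad |R(v_k)|\le\epsilon_0:=C\ell^8/N.$$

Both bounds are polynomially small in $n$.

We verify (C2) for every $(\omega,\sigma)$. Up to factors $1+o(D^{-2})$, the densities (B.1) equal $\pi$, and the density of $W$ is a product of a uniform density and truncated standard normal densities. This gives the bounds on the marginals.

For $g\in\mathcal H$, put $a_k=N^{-1/2}\sum_{j\in G_k}\int g_j\chi_j\pi$. Then $|a|^2\le\kappa_1'\sum_{j\ne1}\int_0^{x_0}g_j^2$. Expanding (B.1) gives, uniformly in $W$,

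$$E\{g(X)\mid W\}=\text{const}+g_1(X_1)+a^\top v+o(D^{-2})\|g\|. \tag{B.2}$$

Write $v=\lambda(u_0e_1+Ju)$, where $J$ has ones on its diagonal and subdiagonal and zeros elsewhere. The law of total variance yields

$$\operatorname{var}g(X)=\|g_1\|_2^2+\sum_{j\ne1}\operatorname{var}_\pi(g_j)+\lambda^2|J^\top a|^2+O(D^{-2})\|g\|^2.$$

Now $\kappa_1'\|g_j\|_2^2\le\operatorname{var}_\pi(g_j)\le\int g_j^2\pi$ and $\|J\|\le2$. So the main terms lie between $\kappa_1'\|g\|^2$ and $\kappa_2'\|g\|^2$, and (C2) follows.

For (C3), split $g^\circ$ into three terms: the centered $g_1(X_1)$, the sum $I_g=\sum_{j\ne1}\{g_j(X_j)-E(g_j\mid W)\}$, and a function $r_g$ of $W$. By (B.2), $E(r_g^4\mid X_1)\le C\|g\|^4$.

Given $W$, the summands of $I_g$ are independent and centered. Hence $E(I_g^2\mid W)\le C\|g\|^2$, and $E(I_g^2I_h^2\mid W)$ is at most $C$ times the expression in braces in (C3). Each of the nine products of squared terms therefore has expectation at most $C$ times that expression. This proves (C3) for large $B$.

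*Step 2: The predictor.* Put $s_k(x)=N^{-1/2}\sum_{j\in G_k}\chi_j(x_j)$. The conditional density of $u$ given $X$ is proportional to

$$\exp\{-|u|^2/2-|v|^2/2+v^\top s\}$$

on $[-\ell^2,\ell^2]^D$. Without the truncation, this is a normal law with precision matrix $\Omega=I+\lambda^2J^\top J$. Its last coordinate has variance $\varsigma^2=(\Omega^{-1})_{DD}\in[\kappa_1/\kappa_2,1]$ and mean

$$\Phi(X)=w^\top\{s(X)-\lambda u_0e_1\},\qquad w=\lambda J\Omega^{-1}e_D.$$

The function $\Phi$ is additive.

The truncation is negligible. With probability $1-o(n^{-2})$ we have $\max_k|u_k|\le\ell$ and, by Hoeffding's inequality, $\max_k|s_k|\le C\ell$. The normal law then has mean of norm $O(\ell\sqrt D)=o(\ell^2)$ and covariance at most $I$. Thus, for an independent standard normal $\varepsilon$, uniformly in $(\omega,\sigma)$,

$$d_{TV}\{(X,u_D),\ (X,\Phi(X)+\varsigma\varepsilon)\}=o(1/n). \tag{B.3}$$

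The matrix $\Omega$ is tridiagonal, with off-diagonal entries $\lambda^2$. Its first $D-1$ diagonal entries are $1+2\lambda^2$. Solving the recurrence gives

$$(\Omega^{-1}e_D)_k=(-1)^{D-k}\varsigma^2\frac{\sinh k\gamma'}{\sinh D\gamma'},\qquad \cosh\gamma'=\frac{\kappa_2'+\kappa_1'}{\kappa_2'-\kappa_1'}.$$

This is the extremal decay rate for inverses of band matrices (Demko et al. 1984). Since $\gamma'=\gamma+O(1/D)$, we have $|w_k|\le Ce^{-\gamma(D-k)}$ and $|w_1|\asymp e^{-\gamma D}$.

Let $t=c_fD^2/(\lambda|w_1|)$, and take independent standard normal coefficients $\xi_{jl}$. With $G=\{1\}\cup G_0\cup\dots\cup G_D$, define

$$\eta(x)=t\Phi(x)+\frac{2t}{\sqrt N}\sum_{j\in G_0}\sum_l\xi_{jl}\chi_{0l}(x_j)+c_f\sum_{j\in G}\psi(x_j). \tag{B.4}$$

The first component is $0$ for one value of $\omega$ and $2c_f\psi$ for the other. Every other component in $G$ has norm at least $c_f$, because $\psi$ and the bumps have disjoint supports. Also $|G|\le q$.

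With probability $1-o(1)$, all $|\xi_{jl}|\le\ell$. The bump part of every component then has $H^d$ norm at most

$$C\ell\,tN^{-1/2}(\ell^{13}n/N)^d\le\ell^Cc_f\,\tau^{-1}\exp\{\sqrt{2d\gamma\ell}\}.$$

For large $C_0$ and small $c_0$, condition (C1) therefore holds with probability $1-o(1)$.

*Step 3: Reduction to the last latent coordinate.* Given the covariates, the values of the middle term of (B.4) at the $n$ observations are $N(0,4t^2Q)$. Here

$$Q=N^{-1}\sum_{j\in G_0}Q_j,\qquad (Q_j)_{ii'}=\sum_l\chi_{0l}(X_{ij})\chi_{0l}(X_{i'j}).$$

The $Q_j$ are independent and positive semidefinite, with mean $I$. The norm of $Q_j$ is at most $C$ times the largest number of observations in one of the $m_0$ intervals. It is thus at most $C(n/m_0+\ell)$, except with probability $n^{-3}$. Replacing $Q_j$ by zero on that exceptional event changes its mean by $O(n^{-2})$.

We use the matrix Chernoff inequality (Tropp 2012). It says that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R_0$, with total mean at least $\mu_0I$, is at least $\mu_0I/2$ except with probability $ne^{-\mu_0/(8R_0)}$. Since $N/(n/m_0+\ell)\ge\ell^{12}$, we get $Q\succeq I/4$ with probability $1-o(1)$.

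On this event, the vector $(\eta(X_i))_i$ can be generated from $(X_i,\Phi(X_i)+\varsigma\varepsilon_i)_i$ without knowing $(\omega,\sigma)$. Multiply the second entries by $t$, add independent $N(0,4t^2Q-t^2\varsigma^2I)$ noise, and add the known last term of (B.4). The responses can then be generated from $\eta(X_i)$. By (B.3) and Pinsker's inequality, it remains to prove that the mutual information satisfies

$$\mathcal I\{\omega;(X_i,u_{iD})_{i\le n}\}\to0. \tag{B.5}$$

*Step 4: Comparison with erasures.* We use the comparison principle of Polyanskiy and Wu (2020), with a short proof for our case. Consider a channel whose density, relative to a fixed probability measure, differs from one by at most $\beta\le1/4$. For two input laws $P,P'$, the Kullback–Leibler divergence of the outputs is at most their chi-squared divergence. This is at most

$$\tfrac43\{2\beta\,d_{TV}(P,P')\}^2\le3\beta^2\,\mathrm{KL}(P\|P').$$

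So, conditionally on any side information, the output has at most $3\beta^2$ times as much information about $\omega$ as the input. Replacing the channel by one that reveals its input with probability $3\beta^2$, and otherwise reveals nothing, cannot decrease the information. Conditionally independent channels can be replaced one at a time.

Call $(i,j)$ a *cell* of row $i$ and block $k$ if $j\in G_k$ with $k\ge1$. Divide $(x_0,1]$ also into $m_k$ equal intervals. The $l$th *bin* of covariate $j$ is the union of the $l$th intervals of $[0,x_0]$ and $(x_0,1]$. By (B.1), the bins containing the cells are independent and uniform, whatever the latent variables. Reveal them.

Given its bin $l$, a cell has relative density $k_\vartheta=\exp\{\vartheta\chi_{kl}-\Lambda(\vartheta)\}$, where $\vartheta=z_{ik}\sigma_{jl}$. Write

$$k_\vartheta=\tfrac12(1+2\vartheta\chi_{kl})+\tfrac12\{1+2(k_\vartheta-1-\vartheta\chi_{kl})\}.$$

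Reveal which of these two densities generated the cell, and call this its type.

For type 1, draw a hidden sign $\zeta_{ij}$ with mean $z_{ik}/\bar z$, and use the density $1+2\bar z\zeta_{ij}\sigma_{jl}\chi_{kl}$. This is a channel with input $\zeta_{ij}\sigma_{jl}$ and $\beta\le C\bar z$. Type 2 is a channel with input $z_{ik}\sigma_{jl}$ and $\beta\le C\bar z^2$. After replacement, cells of the two types are *open*, meaning that their input is revealed, with probabilities

$$\epsilon_1=C\ell^4/N\qquad\text{and}\qquad\epsilon_2=C\ell^8/N^2.$$

Finally, we remove most of the factors $e^{R(v_k)}$ by the device of Fortuin and Kasteleyn (1972). Given the latent variables, *mark* each pair $(i,k)$ independently with probability $1-e^{-\epsilon_0-R(v_{ik})}\le2\epsilon_0$, and reveal the marks. The joint density of $W_i$ and its marks is proportional to

$$e^{-|u_i|^2/2}\prod_{k\text{ marked}}\{e^{R(v_{ik})}-e^{-\epsilon_0}\}\prod_{k\text{ unmarked}}e^{-\epsilon_0}. \tag{B.6}$$

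The normalizing constant does not depend on $\omega$, by the symmetry $u\mapsto-u$.

*Step 5: Symmetry.* Link two rows if they have open cells in the same bin of the same covariate. Call the connected components *clusters*. An open cell is *active* if it has type 2 or shares its bin with another open cell. A cluster *crosses* block $k$ if it has an active cell or a mark in that block.

Suppose that each cluster $\mathcal C$ fails to cross some block $k(\mathcal C)$. An inactive open cell reveals $\zeta_{ij}\sigma_{jl}$, where $\sigma_{jl}$ appears in no other revealed value. Such values are independent uniform signs and can be ignored.

Change the sign of $\omega$, and hence of every $u_{i0}$. In each cluster $\mathcal C$, also change the signs of:

- $u_{ik}$, for $i\in\mathcal C$ and $1\le k<k(\mathcal C)$;
- every $\sigma_{jl}$ and $\zeta_{ij}$ belonging to an active cell of $\mathcal C$ in a block before $k(\mathcal C)$.

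This is well defined, because all open cells of a bin belong to one cluster. It changes the sign of $v_{ik}$ for $k<k(\mathcal C)$ and preserves $v_{ik}$ for $k>k(\mathcal C)$.

The function $R$ is even, and block $k(\mathcal C)$ has no mark or active cell in $\mathcal C$. So the transformation preserves (B.6), the law of the $\sigma_{jl}$, and the conditional law of the active $\zeta_{ij}$. It also preserves $X_{i1}$, $u_{iD}$ and the values revealed by the active cells. The posterior of $\omega$ is therefore uniform. The information in (B.5) is thus at most $\log2$ times the probability that some cluster crosses all $D$ blocks.

*Step 6: The crossing probability.* Explore a cluster from one row by the following moves. The rows of added cells count as reached.

(a) Add a new mark, or a new open cell of type 2, in a reached row.
(b) Add a new open cell in the bin of a cell already added.
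(c) Add two new open cells that share a bin, one of them in a reached row.

When no move is possible, all marks and active cells of the cluster have been added. Each move belongs to one block.

The probability that a prescribed list of moves can be carried out is bounded by a product. It has a factor $2\epsilon_0$ for each mark, $\epsilon_2$ for each cell added by (a), $\epsilon_1$ for each other cell, and $1/m_k$ for each required coincidence of bins. After at most $\ell$ moves, the factors of all possible next moves in block $k$ sum to at most

$$C\ell\Big(\epsilon_0+N\epsilon_2+\frac{n\epsilon_1}{m_k}+\frac{Nn\epsilon_1^2}{m_k}\Big)\le\theta_k:=\ell^{-3}e^{-\gamma(D-k)/d}.$$

Here we used $N\ge n^{\delta/2}$. Note that $\sum_k\theta_k\le\ell^{-2}$.

The probability that some row admits $\lceil\ell\rceil$ moves is at most $n\ell^{-2\ell}=o(1)$. Otherwise, a cluster crossing all blocks yields a list of at most $\ell$ moves that involves every block. Choosing one move for each block, we bound the probability of this by

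$$n\,\ell^D\prod_{k=1}^D\theta_k\sum_{i\ge0}\ell^{-2i}\le2n\,\ell^{-2D}e^{-\gamma D(D-1)/(2d)}\le2\ell^{-2D}=o(1).$$

This proves (B.5). Every procedure therefore decides wrongly whether $1\in S$ with average probability at least $1/2-o(1)$. Since (C1)–(C3) hold with prior probability $1-o(1)$, the theorem follows. ∎

### Appendix C: The proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1* Put $a=\mu\phi$. Euler's beta integral gives $E(1-Y+Ye^t)^{-\phi}=e^{-at}$. The integrand defining $I$ is nonnegative, so Frullani's formula gives $EI(Y)=\log(\phi/a)=-\log\mu$. By symmetry, $ET=\log\{\mu/(1-\mu)\}$.

For the variance, put $x=\log(1/y)$. The integrand of $I$ is bounded for $t\le1$, and

$$\big|(1-y+ye^t)^{-\phi}-1\{t\le x\}\big|\le Ce^{-\min(1,\phi)|t-x|}.$$

Hence $I(y)=\log(1+x)+O(1)$. It suffices to bound $E\log^2U$, where $U=a\{1+\log(1/Y)\}$.

For $-a/2\le s\le1$,

$$EY^s=\frac{\Gamma(a+s)\Gamma(\phi)}{\Gamma(a)\Gamma(\phi+s)}\le\frac{Ca}{a+s}.$$

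The choice $s=-a/2$ gives $Ee^{U/2}\le C$. For $t\ge a$, the choice $s=a/t$ gives $P(U\le t)\le eEY^{a/t}\le Ct$. For $t<a$ this probability is zero. Thus $E\log^2U\le C$, uniformly in $\mu$. The same argument applies to $1-Y$. ∎

*Proof of Proposition 1* Fix $m$ so that every $f_j$ is within $c_f/4$ of $V(\{j\},m)$. Divide the data into $\lceil C_1L\rceil$ batches of $n_1$ pairs. In each batch, define $\hat f_j\in V(\{j\},m)$ by

$$\langle u,\hat f_j\rangle=\frac1{2n_1}\sum_{\text{pairs}}\widetilde{\Sigma^{-1}u}\;\tilde T.$$

This is unbiased for the projection of $f_j$. By (A.3) and (C3), its total variance is at most $Cmq/n_1$. When $n/(qL)$ is large enough, $\hat f_j$ is therefore within $c_f/10$ of its mean with probability at least $3/4$. Select $j$ if the median of $\|\hat f_j\|$ over the batches exceeds $c_f/2$. Hoeffding's inequality and a union bound over $j$ complete the proof. ∎

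## References

Abbe, E., & Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *The Annals of Applied Probability*, *30*, 1066–1090.

Aronow, P. M., & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bornemann, F. A., & Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. *Numerische Mathematik*, *75*, 135–152.

Butucea, C., & Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, *11*, 2321–2357.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, *43*, 491–499.

Fang, K., Fan, X., Lan, W., & Wang, B. (2018). Nonparametric additive beta regression for fractional response with application to body fat data. *Annals of Operations Research*. doi:10.1007/s10479-018-2875-2.

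Ferrari, S., & Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. *Journal of Applied Statistics*, *31*, 799–815.

Ferrere, B., Gamboa, F., & Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Fortuin, C. M., & Kasteleyn, P. W. (1972). On the random-cluster model I. *Physica*, *57*, 536–564.

Gregory, K., Mammen, E., & Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *The Annals of Statistics*, *49*, 1514–1536.

Huang, J., Horowitz, J. L., & Wei, F. (2010). Variable selection in nonparametric additive models. *The Annals of Statistics*, *38*, 2282–2313.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, *31*.

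Needell, D., & Tropp, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, *26*, 301–321.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, *4*(5), 1–17.

Polyanskiy, Y., & Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, *2*, 1–24.

Raskutti, G., Wainwright, M. J., & Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, *13*, 389–427.

Ravikumar, P., Lafferty, J., Liu, H., & Wasserman, L. (2009). Sparse additive models. *Journal of the Royal Statistical Society: Series B*, *71*, 1009–1030.

Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, *2*, 335–421.

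Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Verzelen, N., & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, *24*, 3683–3710.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, *55*, 5728–5741.

Washio, Y., Morimoto, H., & Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. *Bulletin of Mathematical Statistics*, *6*, 69–93.
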